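# ON SHORTEST CONFIDENCE BANDS WITH AVERAGE COVERAGE FOR AN ARBITRARY POISSON REGRESSION FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence bands with prescribed average coverage are studied for Poisson regression on a regular grid in $[0,1]^d$. We prove that there is a single randomized band, valid for every nonnegative function, whose maximal expected width on each Hölder ball of order $\beta<d/2$ is asymptotically equal, constant included, to that of the best band valid on this ball alone. The threshold $d/2$ is sharp. For $d=1$ and a known bound on the total variation, the threshold is $2$. Below the threshold, for $\beta\le 2$ and functions bounded away from zero, a valid band of oracle width is constructed around the Nadaraya–Watson estimate with a bandwidth of optimal or smaller order.

2020 *Mathematics Subject Classification.* Primary 62G15; Secondary 62G08, 62C20.

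*Key words and phrases.* Poisson regression function; Confidence band; Average coverage; Sharp adaptation; Nadaraya–Watson estimate.

Let $n=m^d$, and let $x_1,\dots,x_n$ be the points of $[0,1]^d$ whose coordinates have the form $(2j-1)/(2m)$. Suppose that we observe independent Poisson variables $Y_i$ with means $\lambda_i=\lambda(x_i)$. We identify the regression function with the vector $\lambda\in\Lambda_\infty=[0,\infty)^n$. Its Nadaraya–Watson estimate with kernel $K$ and bandwidth $b_n$ is

$$\widehat\lambda_i=\sum_jK_{ij}Y_j,\qquad K_{ij}=\frac{K((x_i-x_j)/b_n)}{\sum_l K((x_i-x_l)/b_n)}.\tag{1}$$

For $d=1$, Babilua and Nadaraya [2] established uniform consistency of this estimate and a Wiener limit for its integrated error. To remove the bias from the limit, they assume two derivatives and undersmooth. Asymptotic confidence intervals in Poisson regression are studied in [7]. We ask how much prior knowledge is needed to say, with guaranteed confidence, where $\lambda$ lies.

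A *band* $C$ is a collection of closed, possibly empty, intervals $C_1,\dots,C_n$, which may depend on the observations and on an independent randomization. Put

$$|C|=\frac1n\sum_i\operatorname{length}(C_i),\qquad \operatorname{err}(C,\lambda)=\frac1n\,\#\{i:\lambda_i\notin C_i\}.$$

Fix $0<\alpha<1$. The band is *valid on* $\Lambda$ if $\mathbf E_\lambda\operatorname{err}(C,\lambda)\le\alpha$ for all $\lambda\in\Lambda$. This is the average coverage of Wahba [17] and Nychka [14]. Define

$$W_n(\Sigma,\Lambda)=\inf_{C\text{ valid on }\Lambda}\ \sup_{\lambda\in\Sigma}\mathbf E_\lambda|C|,\qquad W_n(\Sigma)=W_n(\Sigma,\Sigma).$$

Thus $W_n(\Sigma)$ is the best width available when $\lambda$ is known to lie in $\Sigma$.

Let $\beta,L,M>0$ and $r=\lceil\beta\rceil-1$. The Hölder ball $\Sigma=\Sigma(\beta,L,M)$ consists of the vectors $(f(x_i))\in[0,M]^n$, where $f:\mathbb R^d\to\mathbb R$ is as follows. Its partial derivatives of orders $1,\dots,r$ are bounded by $L$, and those of order $r$ change by at most $L|x-y|_\infty^{\beta-r}$ between points with $|x-y|_\infty\le1$.

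It is known that intervals with coverage at a prescribed point cannot adapt to smoothness [12]. For Gaussian noise, confidence balls in $L_2$ valid for all functions have radius at least of order $n^{-1/4}$ [10], and adaptive balls are constructed in [4,16]. The work closest to ours is that of Cai, Low and Ma [5]. For Gaussian noise they obtain bands covering most points whose width has the optimal *order* for smoothness between $s$ and $2s$. The intervals of [1,6] also allow for bias in an average sense, and are in general conservative. For binary responses, distribution-free intervals cannot shrink at all [3], unless covariate values repeat [8]. We know of no earlier result on the exact asymptotic cost of adaptation for bands with average coverage.

Our main result is that

$$\frac{W_n(\Sigma,\Lambda_\infty)}{W_n(\Sigma)}\to1\ \text{ for all }L,M\qquad\text{if and only if}\qquad\beta<\frac d2,\tag{2}$$

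and that one band attains this limit on all these balls at once. In this range, knowing that $\lambda$ is bounded or smooth, and even knowing $\beta,L,M$, does not improve the leading constant of the width.

The usual method estimates the quadratic error and applies Chebyshev's inequality, which loses a constant factor. We instead estimate the proportion of points missed by an arbitrary band, at a resolution finer than the minimax width (Lemma 4). The logarithmic gain that permits this goes back to Lepski, Nemirovski and Spokoiny [9]. A second difficulty is that the minimax band is unknown and is correct only on average. We overcome it by running that band on many random perturbations of the sample (Lemma 5). Reverse hypercontractivity was used in a related way in information theory [11].

Write $\|v\|_a=(n^{-1}\sum|v_i|^a)^{1/a}$ for $a=1,2$, $|v|$ for the Euclidean norm, and $\|D\|_F$ for the Frobenius norm. The positive constants $c,c'$ may change from line to line and do not depend on $n$, $k$, $\lambda$ or the band. Estimates are asserted for sufficiently large $n$.

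For $1\le k\le m$, divide $[0,1]^d$ into $k^d$ equal half-open cubes. The design points in one cube form a *block of level* $k$. For $s\ge d/4$, put

$$\delta_n=n^{-\beta/(2\beta+d)},\qquad\rho_n=n^{-2s/(4s+d)},\qquad k_0=\lceil n^{2/(4s+d)}\rceil .$$

Then $k_0^{-s}\asymp\rho_n$ and $k_0^{d/2}\asymp n\rho_n^2$. We say that $\Lambda=\Lambda_n\subset\Lambda_\infty$ *has index* $s$ if:

$1^0$. $\Lambda$ contains a ball $\Sigma(s,L_0,M_0)$ with fixed $L_0,M_0$;

$2^0$. for $k_0\le k\le m$, each $\lambda\in\Lambda$ is within $c\rho_n$, in the norm $\|\cdot\|_1$, of a vector that is a polynomial of degree at most $s$ on every block of level $k$.

The whole space $\Lambda_\infty$ has index $d/4$, since then $k_0=m$ and blocks are single points. For $d=1$, the class

$$\Lambda_V=\Big\{\lambda\in\Lambda_\infty:\sum_i|\lambda_{i+1}-\lambda_i|\le V\Big\}$$

has index $1$. A Hölder ball of order $s\ge d/4$ has index $s$. Everywhere below, $\Lambda$ has index $s$.

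Fix an integer $R\ge s$. Let $\Pi_k=(\pi_{ij})$ be the orthogonal projection onto the vectors that are polynomials of degree at most $R$ in each variable on every block of level $k$. It is block diagonal and has rank at most $ck^d$.

**Lemma 1.** *There is $c_0=c_0(d,R)$ such that $|\pi_{ij}|\le c_0k^d/n$. Moreover,*

$$\|\lambda-\Pi_k\lambda\|_2\le cLk^{-\beta}\qquad(\lambda\in\Sigma,\ \beta\le R),\tag{3}$$

*with $c$ independent of $L$, and*

$$\|\lambda-\Pi_k\lambda\|_1\le c\rho_n\qquad(\lambda\in\Lambda,\ k\ge k_0).\tag{4}$$

*Proof.* A block is a product of $d$ arithmetic progressions, each having between $m/(2k)$ and $2m/k$ terms. On a progression of $N$ terms, a polynomial $P$ of degree at most $R$ satisfies $\max P^2\le cN^{-1}\sum P^2$. This is trivial for bounded $N$. For large $N$ it follows from Markov's inequality for $P'$, by which $|P|$ stays above half its maximum on a fixed proportion of the interval spanned.

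Hence the one-dimensional projection has diagonal entries at most $c/N$. Taking tensor products and using $\pi_{ij}^2\le\pi_{ii}\pi_{jj}$, we get the first claim. It shows that $\Pi_k$ is uniformly bounded in $\|\cdot\|_1$, so $2^0$ gives (4). Taylor's formula gives (3). □

**Lemma 2.** (a) $W_n(\Sigma)\ge c\delta_n$.

(b) *Fix $0<\mu<M_0$. Every band valid on $\Lambda$ satisfies $\mathbf E_\mu|C|\ge c\rho_n$ at the constant function $\lambda\equiv\mu$.*

*Proof.* In case (a), take $\mu=M/2$ and $k=\lceil n^{1/(2\beta+d)}\rceil$. In case (b), work with the ball in $1^0$, so that $\beta=s$, and take $k=k_0$. In both cases $nk^{-2\beta-d}\le1$, and either $k=m$ or $k=o(m)$.

Let $\kappa=(1-\alpha)/5$. Choose a smooth function $0\le\psi\le1$, supported inside the unit cube and equal to $1$ on a concentric cube of volume greater than $1-\kappa$. Let $\psi_J$ be its rescaled copy on the cube of the block $J$. Consider the random function

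$$\lambda=\mu+\eta\sum_J\theta_J\psi_J,\qquad\eta=\varepsilon k^{-\beta},$$

with $\theta_J$ independent and uniform on $[-1,1]$. For small fixed $\varepsilon$, it lies in the ball. Let $\overline{\mathbf P}$ denote the joint law of $\lambda$ and the data.

At least $(1-\kappa)n$ points satisfy $\psi_J(x_i)=1$ for their block $J$. Fix such a point, and replace the observations in $J$ by independent Poisson variables with mean $\mu$. By Pinsker's inequality, the joint law changes in total variation by at most $c(nk^{-d}\eta^2)^{1/2}\le c\varepsilon\le\kappa$. After the replacement, $\lambda_i$ is uniform on an interval of length $2\eta$ and independent of $C_i$. Therefore

$$\overline{\mathbf P}\{\lambda_i\in C_i,\ \operatorname{length}(C_i)\le2\kappa\eta\}\le2\kappa.$$

Let $N$ be the proportion of intervals longer than $2\kappa\eta$. Validity gives $5\kappa\le3\kappa+\overline{\mathbf E}N$, that is, $\overline{\mathbf E}N\ge2\kappa$. Since $|C|\ge2\kappa\eta N$, (a) follows.

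In case (b), let $\lambda'$ be an independent copy of $\lambda$. The likelihood ratio of the mixture with respect to $\mathbf P_\mu$ has second moment

$$\mathbf E\exp\Big\{\frac1\mu\sum_i(\lambda_i-\mu)(\lambda_i'-\mu)\Big\}\le\exp\{c\eta^4n^2k_0^{-d}\}\le e^{c\varepsilon^4}.$$

For small $\varepsilon$, the two laws of the data are thus within $\kappa$ in total variation. Hence $\mathbf E_\mu N\ge\kappa$, which gives (b). □

We shall use the splitting property of the Poisson law. Let $p+q=1$. Given $Y$, draw independent binomial variables $Z_i$ with parameters $Y_i,p$, and put $X=Y-Z$. Then all $X_i,Z_i$ are independent Poisson variables, with means $q\lambda_i$ and $p\lambda_i$.

The first theorem concerns orders of magnitude. Its method is that of [10,16].

**Theorem 1.** (a) $c\delta_n\le W_n(\Sigma)\le c'L^{d/(2\beta+d)}\delta_n$, *where $c'$ does not depend on $L$.*

(b) *If $\beta\ge2s$, then $c\rho_n\le W_n(\Sigma,\Lambda)\le c'\rho_n$, where $c$ does not depend on $L$.*

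*Proof.* The lower bounds follow from Lemma 2, with $\mu=\min(M,M_0)/2$ in (b). Take $R\ge\max(\beta,s)$. On $\Sigma$,

$$\mathbf E\|\Pi_kY-\lambda\|_2^2\le c(L^2k^{-2\beta}+Mk^d/n).$$

The choice $k=\lceil(L^2n)^{1/(2\beta+d)}\rceil$ and Chebyshev's inequality give (a).

For (b), split the data with $p=1/2$. Put $g=2\Pi_kX$ with $k=\lceil n^{1/(4s+d)}\rceil$, so that $\mathbf E\|g-\lambda\|_2^2\le c\rho_n^2$ on $\Sigma$. Write $\Pi=\Pi_{k_0}=(\pi_{ij})$ and

$$v=\Pi(\lambda-g),\qquad Q=\|v\|_2^2,\qquad\widehat Q=\|\Pi(2Z-g)\|_2^2-\frac4n\sum_i\pi_{ii}Z_i.$$

Let $\lambda\in\Lambda_\infty$ be arbitrary. Put $H=\|\lambda\|_2$, $A=\Pi\operatorname{diag}(\lambda)\Pi$ and $\xi=Z-\lambda/2$. Then

$$\widehat Q-Q=\frac4n\Big(v^\top\xi+\xi^\top\Pi\xi-\sum_i\pi_{ii}Z_i\Big),$$

$$\|A\|_F^2=\sum_{i,j}\pi_{ij}^2\lambda_i\lambda_j\le\sum_i\pi_{ii}\lambda_i^2\le c_0k_0^dH^2.$$

The variable $\xi_i^2-Z_i$ is centered, is uncorrelated with $\xi_i$, and has variance $\lambda_i^2/2$. Consequently,

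$$\mathbf E\big[(\widehat Q-Q)^2\mid X\big]=\frac8{n^2}\big(v^\top Av+\|A\|_F^2\big)\le c\big(H\rho_n^2Q+H^2\rho_n^4\big).\tag{5}$$

So $Q\le2\widehat Q_++cH\rho_n^2$ with probability at least $1-\alpha/4$.

Put $\widehat H=2\|Y\|_2+16/\alpha$. If $H>16/\alpha$, then $\|Y\|_2\ge Y^\top\lambda/(nH)$, and the right side has mean $H$ and variance at most $H$. By Chebyshev's inequality, $H\le\widehat H$ with probability at least $1-\alpha/4$. For $H\le16/\alpha$ this is trivial.

Consider the band $\Pi g\pm c'(\widehat Q_++\widehat H\rho_n^2)^{1/2}$. We have $\lambda-\Pi g=v+(\lambda-\Pi\lambda)$. For $\lambda\in\Lambda$ and large $c'$, Markov's inequality and (4) show that the band misses at most $\alpha n/2$ points when both of the above events occur. It is therefore valid on $\Lambda$. On $\Sigma$ we have $\mathbf E\widehat H\le c$, and (5) gives $\mathbf E\widehat Q_+\le c\rho_n^2$. □

The exact result for $\beta<2s$ requires four more lemmas. From now on, $R=\lceil2s\rceil$,

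$$\ell=\log n,\qquad\gamma=1/\lceil\log\ell\rceil,\qquad p=\gamma^2,\qquad q=1-p,$$

and $Y=X+Z$ is the corresponding splitting. Events are called *negligible* if their probability is $O(n^{-A})$ for every $A$, uniformly in the functions, levels and bands under consideration. A union of polynomially many negligible events is negligible.

A Poisson variable $T$ with mean $\mu$ satisfies

$$\mathbf P\{T>2\mu+t\}\le e^{-t},\qquad\mathbf P\{T\le\mu/2\}\le e^{-\mu/8}.\tag{6}$$

For martingale differences $\zeta_i$ and $u\ge2$, Rio's inequality [15] states that

$$\Big\|\sum_i\zeta_i\Big\|_{L^u}^2\le(u-1)\sum_i\|\zeta_i\|_{L^u}^2.\tag{7}$$

We use it with $u=\ell^2$. The event that a variable exceeds $e$ times its $L^u$ norm is then negligible.

**Lemma 3.** *Let $T_i$ be independent Poisson variables with means at most $2\ell^2$, and let $\xi=T-\mathbf ET$. For a vector $a$ and a symmetric matrix $D$, outside a negligible event,*

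$$|a^\top\xi|\le c\ell^3|a|,\qquad\Big|\xi^\top D\xi-\sum_iD_{ii}T_i\Big|\le c\ell^6\|D\|_F.$$

*Proof.* By (6), the $L^{2u}$ norms of $T_i$ and $\xi_i$ are at most $c\ell^2$. Hence (7) gives $\|a^\top\xi\|_{L^u}\le c\ell^3|a|$. The second expression is the sum of the martingale differences

$$D_{ii}(\xi_i^2-T_i)+2\xi_i\sum_{j<i}D_{ij}\xi_j.$$

By independence and the first bound, their $L^u$ norms are at most $c\ell^5(\sum_jD_{ij}^2)^{1/2}$. Apply (7) again. □

We now construct an upper confidence limit for the proportion of missed points. Let

$$\mathcal K=\{k:\ \ell^{10}n\rho_n^2\le k^d\le n/\ell^4\}.$$

For $k\in\mathcal K$, put

$$B=n/k^d,\qquad h=h_k=\gamma^{-3}(B\ell)^{-1/2},\qquad\Omega=\frac1{\gamma h}=p\sqrt{B\ell}.$$

Note that $\gamma h^2\ge\ell^9\rho_n^2$. Note also that $h$ is of smaller order than $B^{-1/2}$, the order of the random error of a block average.

Let $C$ be a nonrandom band with intervals in $[0,n]$. Denote by $C^{+t}$ the band formed by their closed $t$-neighborhoods. Let $\varphi_i$ be the convolution of the indicator of $C_i^{+2h}$ with the Fejér density $(1-\cos\Omega y)/(\pi\Omega y^2)$. This density has mass at most $2\gamma$ outside $[-h,h]$. Hence $0\le\varphi_i\le1$, and

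$$I\{\lambda_i\in C_i\}-2\gamma\le\varphi_i(y)\le I\{\lambda_i\in C_i^{+4h}\}+2\gamma\qquad\text{if }|y-\lambda_i|\le h.\tag{8}$$

With $\iota=\sqrt{-1}$, Fourier inversion gives

$$\varphi_i(y)=\int_{-\Omega}^{\Omega}a_i(\omega)e^{\iota\omega y}\,d\omega,\qquad|a_i(\omega)|\le\min(n,1/|\omega|),$$

so that $\int_{-\Omega}^\Omega|a_i|\le c\ell$. Let $\pi_{ij}$ be the entries of $\Pi_k$, and let $D=(\Pi_{\max(k,k_0)}-\Pi_k)^2$. Introduce the statistics

$$S=\frac1n\sum_i\int_{-\Omega}^{\Omega}a_i(\omega)\prod_j\Big(1+\frac{\iota\omega\pi_{ij}}p\Big)^{Z_j}d\omega,\qquad\widehat Q=\frac{Z^\top DZ-\sum_iD_{ii}Z_i}{np^2}.$$

The first is real, because $a_i(-\omega)=\overline{a_i(\omega)}$. Let $T_J$ be the sum of the $Z_j$ over the block $J$ of level $k$. Set $U_k(C)=1-S+8\gamma$ if

$$\max_iZ_i\le\ell^2,\qquad\max_JT_J\le\gamma B,\qquad\widehat Q\le\gamma h^2/2,\tag{9}$$

and $U_k(C)=1$ otherwise.

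**Lemma 4.** (a) *For $\lambda\in\Lambda$ and $k\in\mathcal K$, outside a negligible event,*

$$\operatorname{err}(C^{+4h_k},\lambda)\le U_k(C).$$

(b) *Let $\beta<2s$ and $k=\lceil(n\ell)^{1/(2\beta+d)}\rceil$. Then $k\in\mathcal K$ and $h_k=o(\delta_n)$. For $\lambda\in\Sigma$, outside a negligible event,*

$$U_k(C)\le\operatorname{err}(C,\lambda)+12\gamma.$$

*Proof.* We first study $S$ and $\widehat Q$ under the assumption

$$\max_ip\lambda_i\le2\ell^2,\qquad\max_J\mathbf ET_J\le2\gamma B.\tag{10}$$

Since $\mathbf Ez^{Z_j}=\exp\{p\lambda_j(z-1)\}$ for complex $z$, we have the exact identity

$$\mathbf ES=\frac1n\sum_i\varphi_i\big((\Pi_k\lambda)_i\big).\tag{11}$$

Let $i\in J$. By Lemma 1 and the inequality $|1+\iota y|\le e^{y^2/2}$, the product in the definition of $S$ has modulus at most $e^{\theta T_J}$, where $\theta=c_0^2\ell/(2B)$. This also justifies the interchange of integrals in (11). As $B\ge\ell^4$, we have $u\theta\le1$, and so

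$$\|e^{\theta T_J}\|_{L^u}=\exp\Big\{\frac{e^{u\theta}-1}u\,\mathbf ET_J\Big\}\le\exp\{2\theta\,\mathbf ET_J\}\le n^{2c_0^2\gamma}.$$

Thus $S$ is a sum of $k^d$ independent terms, one for each block, with $L^u$ norms at most $ck^{-d}\ell n^{2c_0^2\gamma}$. By (7),

$$\|S-\mathbf ES\|_{L^u}\le c\ell^2n^{2c_0^2\gamma}k^{-d/2}.$$

Here $k^d\ge n^{d/(4s+d)}$ and $\gamma\to0$. Therefore, outside a negligible event,

$$|S-\mathbf ES|\le\gamma.\tag{12}$$

Next put $v=(\Pi_{\max(k,k_0)}-\Pi_k)\lambda$, $Q=\|v\|_2^2$ and $\xi=Z-p\lambda$. Then

$$\widehat Q-Q=\frac2{np}\,\xi^\top D\lambda+\frac1{np^2}\Big(\xi^\top D\xi-\sum_iD_{ii}Z_i\Big).$$

The eigenvalues of $D$ lie in $[0,1]$, and its rank is at most $ck_0^d$. Hence $|D\lambda|^2\le nQ$ and $\|D\|_F\le cn\rho_n^2$. By Lemma 3, outside a negligible event,

$$|\widehat Q-Q|\le\ell^7\big(\sqrt{Q/n}+\rho_n^2\big)\le\frac{Q+\gamma h^2}{10}.\tag{13}$$

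The last step uses $\gamma h^2\ge\ell^9\rho_n^2$ and $\ell^{14}/n=o(\rho_n^2)$.

Let us prove (a). If (10) fails, apply the second inequality of (6) to one offending point or block. It shows that the event (9) is negligible. If (10) holds and $Q>\gamma h^2$, the event (9) is negligible by (13). In both cases $U_k(C)=1$ outside a negligible event, which suffices.

In the remaining case, (10) holds and $Q\le\gamma h^2$. Then $|v_i|>h/2$ for at most $4\gamma n$ indices. By (4), the vector $\lambda-\Pi_{\max(k,k_0)}\lambda$ exceeds $h/2$ in modulus at no more than $cn\rho_n/h\le\gamma n$ indices. So $|\lambda_i-(\Pi_k\lambda)_i|\le h$ with at most $5\gamma n$ exceptions. From (8) and (11),

$$\mathbf ES\le1-\operatorname{err}(C^{+4h},\lambda)+7\gamma.$$

Together with (12), this gives (a).

In (b), $k\in\mathcal K$ because $d/(4s+d)<d/(2\beta+d)<1$. Also

$$h\asymp\gamma^{-3}k^{-\beta}\asymp\gamma^{-3}\ell^{-\beta/(2\beta+d)}\delta_n=o(\delta_n).$$

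We have $p\lambda_i\le1$ and $\mathbf ET_J\le c\gamma^2B$, so (10) holds. By (3), both $Q$ and $\|\lambda-\Pi_k\lambda\|_2^2$ are at most $c\gamma^6h^2$. By (6) and (13), the conditions (9) hold outside a negligible event.

Finally, $|\lambda_i-(\Pi_k\lambda)_i|\le h$ with at most $\gamma n$ exceptions. Thus (8) and (11) give $\mathbf ES\ge1-\operatorname{err}(C,\lambda)-3\gamma$, and (12) completes the proof. □

**Lemma 5.** *Let $X_i$ be independent Poisson variables with means $\mu_i\le M$. Given $X$, let $X_i'$ be the sum of a binomial variable with parameters $X_i,q$ and a Poisson variable with mean $pM$, all these variables being independent. If an event $G$ is determined by $X'$ and an independent randomization, then*

$$\mathbf E\log\mathbf P(G\mid X)\ge\frac1p\log\mathbf P(G).$$

*Proof.* We use the reverse hypercontractive inequality of Mossel, Oleszkiewicz and Sen [13], with exponents $0$ and $p$. On a finite product probability space, let $\mathcal T$ be the Markov operator that resamples each coordinate independently with probability $p$. Then, for every positive function $f$,

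$$\mathbf E\log\mathcal Tf\ge p^{-1}\log\mathbf Ef^p.\tag{14}$$

Apply this to an $n\times N$ array of Bernoulli variables with success probability $\mu_i/N$ in row $i$. Take for $f$ a function of the row sums with values in $[\varepsilon,1]$, and let $N\to\infty$. The row sums converge in total variation to $X$, and $\mathcal Tf$ converges pointwise to $\mathbf E[f(X'')\mid X]$. Here $X''$ is defined like $X'$, with $p\mu_i$ in place of $pM$, and has the same law as $X$. Since $f^p\ge f$, we obtain

$$\mathbf E\log\mathbf E[f(X'')\mid X]\ge p^{-1}\log\mathbf Ef(X'').$$

Monotone convergence extends this to $0\le f\le1$. We can realize $X'$ by adding to $X''$ independent Poisson variables with means $p(M-\mu_i)$. It remains to take $f(y)=\mathbf P(G\mid X''=y)$. □

Let $\Gamma=\{j/n:1\le j\le n^2\}$, and let $\mathcal G$ be the family of Hölder balls with all three parameters in $\Gamma$.

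**Lemma 6.** *For fixed $\beta,L,M$, there are balls $\Sigma'\in\mathcal G$ such that $\Sigma\subset\Sigma'$ and $W_n(\Sigma')\le(1+o(1))W_n(\Sigma)$.*

*Proof.* Round $\beta$ down and $L,M$ up to elements $\beta',L',M'$ of $\Gamma$. The integer $r$ is unchanged for large $n$, and $\Sigma\subset\Sigma'$. We claim that $\Sigma'\subset a_n\Sigma$ for some $a_n\ge1$ with $a_n\to1$. For integer $\beta$ this is clear, since $\beta'=\beta$.

Otherwise, let $f$ represent a vector of $\Sigma'$. Convolve it with a smooth probability density of fixed shape, rescaled to $[-t,t]^d$, where $t=e^{-\sqrt n}$. The bounds on the derivatives are preserved. Over a distance $z\le1$, the derivatives of order $r$ now change by at most

$$\min\big(L'z^{\beta'-r},\ ct^{\beta'-r-1}z\big).$$

For $z\ge t^2$, the first term is at most $L't^{-2/n}z^{\beta-r}=(L+o(1))z^{\beta-r}$. For $z<t^2$, the second is $o(1)z^{\beta-r}$, because $\beta-r<1$.

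The values at the design points have changed by at most $ct^{\min(\beta',1)}$. Restore them by adding smooth bumps of width $1/m$. The derivatives of this correction up to order $r+1$ are $o(1)$, and the claim follows.

Finally, $W_n(a\Sigma)\le aW_n(\Sigma)$ for $a\ge1$. To see this, retain each count with probability $1/a$, apply a band valid on $\Sigma$, and multiply the result by $a$. □

**Theorem 2.** *Let $\Lambda$ have index $s$. There is a sequence of randomized bands $\widehat C$, depending only on $\alpha$ and $\Lambda$, with the following properties.*

(a) *$\widehat C$ is valid on $\Lambda$ for every $n$. Moreover, for every $A$,*

$$\sup_{\lambda\in\Lambda}\mathbf P_\lambda\{\operatorname{err}(\widehat C,\lambda)>\alpha\}=O(n^{-A}).$$

(b) *For all $0<\beta<2s$ and $L,M>0$,*

$$\sup_{\lambda\in\Sigma(\beta,L,M)}\mathbf E_\lambda|\widehat C|\le(1+o(1))\,W_n\big(\Sigma(\beta,L,M)\big).$$

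*Proof.* From $X$ we form two kinds of *basic bands*. The first kind consists of the bands $\Pi_jX/q\pm w$, with $1\le j\le m$ and $w\in\Gamma$.

For the second kind, take each $\Sigma'=\Sigma(\beta',L',M')\in\mathcal G$. Fix a band $C'$ valid on $\Sigma'$ whose expected width on $\Sigma'$ is at most $W'=W_n(\Sigma')+1/n$. Generate $X'$ as in Lemma 5, with $M'$ in place of $M$, and form

$$q^{-2}\big(C'(X')-pM'\big).\tag{15}$$

Repeat this $n$ times, independently given $X$. Intersect all intervals of all basic bands with $[0,n]$. There are polynomially many basic bands, and they are independent of $Z$. So Lemma 4 applies conditionally to all of them at once.

List the pairs $(C^{+4h_k},U_k(C))$ for all basic bands $C$ and all $k\in\mathcal K$. Add the pair $(C^\infty,0)$, where $C_i^\infty=[0,2Y_i+\ell^2]$. Denote the listed pairs by $(C^{(\nu)},U^{(\nu)})$. Choose, measurably, a probability vector $(t_\nu)$ solving the linear program

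$$\text{minimize }\sum_\nu t_\nu|C^{(\nu)}|\qquad\text{subject to }\sum_\nu t_\nu U^{(\nu)}\le\alpha-2\gamma.\tag{16}$$

The pair $(C^\infty,0)$ makes it feasible. Independently for each $i$, draw $\nu$ from $(t_\nu)$ and set $\widehat C_i=C_i^{(\nu)}$.

Let $\lambda\in\Lambda$. By Lemma 4(a), and by (6) for $C^\infty$, we have $\operatorname{err}(C^{(\nu)},\lambda)\le U^{(\nu)}$ for all $\nu$ outside a negligible event. Hoeffding's inequality for the final draws then gives

$$\operatorname{err}(\widehat C,\lambda)\le\alpha-\gamma\tag{17}$$

outside a negligible event. This proves (a) for $n\ge n_0(\alpha,\Lambda)$. For smaller $n$, let $\widehat C_i$ be any confidence interval of level $1-\alpha$ based on $Y_i$ alone.

Now let $\lambda\in\Sigma$. The expectation of $|\widehat C|$ equals that of the optimal value of (16), so it suffices to exhibit good feasible vectors. These may depend on $\lambda$. We use only the level $k$ of Lemma 4(b).

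Take $j=\lceil n^{1/(2\beta+d)}\rceil$. By Lemmas 1 and 3 and by (6), outside a negligible event,

$$\|\Pi_j(X-q\lambda)\|_2^2\le\frac{c_0j^d}{n^2}\sum_iX_i+\frac{c\ell^6j^{d/2}}n\le c\delta_n^2.$$

With (3), this gives $\|\Pi_jX/q-\lambda\|_2\le c\delta_n$. Hence some band of the first kind has width at most $c\delta_n$ and misses at most $\alpha n/4$ points. By Lemma 4(b), outside a negligible event, the list contains a pair with

$$|C^{(\nu)}|\le c\delta_n,\qquad U^{(\nu)}\le\alpha/2.\tag{18}$$

Next take $\Sigma'$ from Lemma 6. The vector $X'$ is a Poisson sample with mean $\lambda'=q^2\lambda+pM'$, and $\lambda'\in\Sigma'$. So the random point

$$\big(\operatorname{err}(C'(X'),\lambda'),\ |C'(X')|\big)\tag{19}$$

has coordinates with means at most $\alpha$ and $W'$. The first coordinate equals the proportion of points at which the band (15) misses $\lambda$.

Divide $[0,1]\times[0,W'/\gamma]$ into $\gamma^{-3}$ rectangles with sides $\gamma$ and $\gamma W'$. Call a rectangle *heavy* if it contains the point (19) with probability at least $\gamma^4$. By Markov's inequality, the heavy rectangles have total probability at least $1-2\gamma$.

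Let $G$ be the event that (19) lies in a given heavy rectangle. Lemma 5 and Markov's inequality yield

$$\mathbf P\big\{\mathbf P(G\mid X)<n^{-1/2}\big\}\le\frac{8\log(1/\gamma)}{p\ell}.$$

If $\mathbf P(G\mid X)\ge n^{-1/2}$, all $n$ repetitions avoid the rectangle with conditional probability at most $e^{-\sqrt n}$. Thus every heavy rectangle is visited, except on an event of probability at most

$$\gamma^{-3}\Big(\frac{8\log(1/\gamma)}{\gamma^2\ell}+e^{-\sqrt n}\Big)=o(1).\tag{20}$$

When all are visited, select one repetition in each heavy rectangle, and give it weight proportional to the probability of that rectangle. The weighted means of the two coordinates are then at most

$$\frac\alpha{1-2\gamma}+\gamma\le\alpha+4\gamma,\qquad\frac{W'}{1-2\gamma}+\gamma W'\le(1+4\gamma)W'.$$

By Lemma 4(b), the corresponding pairs of the list have weighted mean of $U^{(\nu)}$ at most $\alpha+16\gamma$, outside a negligible event. Multiply their weights by $1-40\gamma/\alpha$, and give weight $40\gamma/\alpha$ to the pair (18). The resulting vector is feasible in (16). Its value is at most

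$$q^{-2}(1+4\gamma)W'+8h_k+c\gamma\delta_n\le(1+o(1))W_n(\Sigma)+o(\delta_n).$$

On the exceptional event of (20), the pair (18) alone bounds the value by $c\delta_n$. This contributes $o(\delta_n)$ to the expectation. On the negligible events the value is at most $|C^\infty|$, and $\mathbf E|C^\infty|^2\le c\ell^4$, so they also contribute $o(\delta_n)$. All bounds are uniform on $\Sigma$, and $\delta_n\le cW_n(\Sigma)$ by Lemma 2. This proves (b). □

**Corollary 1.** *Statement* (2) *holds, and for $\beta>d/2$ the ratio in* (2) *tends to infinity. If $d=1$ and $\beta\ge1$, then $W_n(\Sigma,\Lambda_V)/W_n(\Sigma)\to1$ for all $L\le V$ and all $M$ if and only if $\beta<2$.*

Indeed, in both cases $\Sigma\subset\Lambda$, so the ratio is at least $1$. For $\beta<2s$ it tends to $1$ by Theorem 2. For $\beta\ge2s$, Theorem 1 bounds it below by $cL^{-d/(2\beta+d)}\rho_n/\delta_n$, with $c$ independent of $L$. This bound diverges if $\beta>2s$, and exceeds $2$ if $\beta=2s$ and $L$ is small.

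**Remark 1.** The distribution of the responses is essential in (2), as the argument of [3] shows. Let the $Y_i$ be Bernoulli variables. Independent uniform means $\lambda_i\in[0,1]$ produce the same law of the data as $\lambda\equiv1/2$, and their posterior densities are at most $2$. So every band valid for all functions has expected width at least $(1-\alpha)/2$ at $\lambda\equiv1/2$.

The band of Theorem 2 is built from nearly minimax bands, which are not known explicitly. For the estimate (1), Lemma 4 gives an explicit band of constant width. Suppose that

$3^0$. $K$ is bounded, nonnegative and even, vanishes outside $[-1,1]^d$, and is bounded away from zero near the origin.

Put $g_i=q^{-1}\sum_jK_{ij}X_j$, and let $C_w$ have the intervals $[g_i-w,g_i+w]\cap[0,n]$. Let $t$ be the least number such that $|g_i-\widehat\lambda_i|\le t$ for at least $(1-\gamma)n$ indices. Define

$$\widehat w=t+\min\{w+4h_k:\ w\in\Gamma,\ k\in\mathcal K,\ U_k(C_w)\le\alpha-2\gamma\},$$

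where the minimum of the empty set is $\infty$. We compare $\widehat w$ with the half-width that one would choose on seeing $\lambda$:

$$w^*=\min\{w\ge0:\operatorname{err}(\widehat\lambda\pm w,\lambda)\le\alpha\}.$$

**Theorem 3.** *Let $\Lambda$ have index $s$, and let $K$ satisfy $3^0$.*

(a) *Whatever the bandwidth, the band $\widehat\lambda\pm\widehat w$ is valid on $\Lambda$ for $n\ge n_0(\alpha,\Lambda)$, and the event $\{\widehat w<w^*\}$ is negligible on $\Lambda$.*

(b) *Let $\beta<2s$, $\beta\le2$, $nb_n^d\to\infty$ and $b_n=O(n^{-1/(2\beta+d)})$. Fix $\mu>0$. Then, uniformly over $\lambda\in\Sigma\cap\Lambda$ with $\min_i\lambda_i\ge\mu$,*

$$\operatorname{err}(\widehat\lambda\pm\widehat w,\lambda)\xrightarrow{P}\alpha,\qquad\widehat w/w^*\xrightarrow{P}1.$$

*Proof.* By Lemma 4(a), the band $g\pm(\widehat w-t)$ misses at most $(\alpha-2\gamma)n$ points outside a negligible event. By the definition of $t$, the band $\widehat\lambda\pm\widehat w$ then satisfies (17). This gives (a).

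For (b), put $\sigma=(nb_n^d)^{-1/2}$, so that $\sigma\ge c\delta_n$. By $3^0$, $K_{ij}\le c\sigma^2$ and $\sum_jK_{ij}^2\asymp\sigma^2$. The difference $g_i-\widehat\lambda_i=\sum_jK_{ij}(pX_j/q-Z_j)$ is centered and has variance at most $cp\sigma^2$. Hence

$$\mathbf Et^2\le\gamma^{-1}\mathbf E\|g-\widehat\lambda\|_2^2\le c\gamma\sigma^2.$$

Let $e_i=|g_i-\lambda_i|$ and $F(w)=n^{-1}\#\{i:e_i>w\}$. Let $w_0$ be the least $w\ge0$ with $F(w)\le\alpha-14\gamma$, and take $k$ from Lemma 4(b). That lemma shows that $\widehat w\le t+w_0+1/n+4h_k$ with probability tending to one. On this event,

$$\operatorname{err}(\widehat\lambda\pm\widehat w,\lambda)\ge F(w_0+1/n+4h_k+2t)-\gamma,\qquad F(w_0-1/n)>\alpha-14\gamma.\tag{21}$$

The two arguments of $F$ differ by $o_P(\sigma)$.

By the Berry–Esseen theorem, $g_i/\sigma$ is within $c\sigma$, in Kolmogorov distance, of a normal variable with variance in $[c,c']$. The same holds for $\widehat\lambda_i/\sigma$. Moreover, $e_i$ and $e_j$ are independent if $|x_i-x_j|_\infty>2b_n$. Counting pairs, we get for each $\varepsilon>0$

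$$\mathbf E\sup_w\big(F(w)-F(w+\varepsilon\sigma)\big)^2\le\frac1{n^2}\sum_{i,j}\mathbf P\{|e_i-e_j|\le\varepsilon\sigma\}\le c(\varepsilon+\sigma+b_n^d).$$

So the two values of $F$ in (21) differ by $o_P(1)$. Together with (a), this proves the first limit.

All but $o(n)$ points lie at distance greater than $b_n$ from the boundary. At these points the weights are symmetric, so the bias is at most $cb_n^\beta\le c\sigma$. The normal approximation and Markov's inequality show that $w^*/\sigma$ and $\sigma/w^*$ are bounded in probability.

Fix a nondegenerate interval $I\subset(0,\infty)$. By the same approximation, the proportion of indices with $|\widehat\lambda_i-\lambda_i|\in\sigma I$ has mean bounded below by a positive constant. Its variance is $O(b_n^d)$, so it exceeds some $c_I>0$ with probability tending to one.

Now fix $A,\varepsilon>0$. If $w^*\le A\sigma$ and $\widehat w>w^*+\varepsilon\sigma$, then $(w^*,\widehat w]$ contains $\sigma I$ for one of finitely many such intervals $I$. Outside an event of probability $o(1)$, this forces $\operatorname{err}(\widehat\lambda\pm\widehat w,\lambda)\le\alpha-\min_Ic_I$. By the first limit, the latter event has probability tending to zero. Hence $\widehat w-w^*=o_P(\sigma)$, and the second limit follows. □

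**Remark 2.** The exceptional events in the proof of Theorem 3(a) are negligible uniformly in the bandwidth. Validity for large $n$ is therefore preserved if the bandwidth is selected from a fixed set of polynomially many values by any data-dependent rule, for instance by minimizing $\widehat w$.

**Remark 3.** The remainders obtained in Theorems 2 and 3 tend to zero very slowly, and the constructions have not been tuned for numerical use. Theorem 2 determines the ratio of the two minimax widths without evaluating either constant. For $\beta\ge2s$, only the order of $W_n(\Sigma,\Lambda)$ has been found.

## References

1. T. B. Armstrong, M. Kolesár, M. Plagborg-Møller, Robust empirical Bayes confidence intervals. *Econometrica* **90** (2022), no. 6, 2567–2602.
2. P. Babilua, E. Nadaraya, On the Nadaraya–Watson type nonparametric estimate of Poisson regression function. *Trans. A. Razmadze Math. Inst.* **176** (2022), no. 3, 429–433.
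3. R. F. Barber, Is distribution-free inference possible for binary regression? *Electron. J. Stat.* **14** (2020), no. 2, 3487–3524.
4. R. Beran, L. Dümbgen, Modulation of estimators and confidence sets. *Ann. Statist.* **26** (1998), no. 5, 1826–1856.
5. T. T. Cai, M. Low, Z. Ma, Adaptive confidence bands for nonparametric regression functions. *J. Amer. Statist. Assoc.* **109** (2014), no. 507, 1054–1070.
6. P. Hall, J. Horowitz, A simple bootstrap method for constructing nonparametric confidence bands for functions. *Ann. Statist.* **41** (2013), no. 4, 1892–1921.
7. M. Kohler, A. Krzyżak, Asymptotic confidence intervals for Poisson regression. *J. Multivariate Anal.* **98** (2007), no. 5, 1072–1094.
8. Y. Lee, R. F. Barber, Distribution-free inference for regression: discrete, continuous, and in between. *Advances in Neural Information Processing Systems* **34** (2021).
9. O. Lepski, A. Nemirovski, V. Spokoiny, On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113** (1999), no. 2, 221–253.
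10. K.-C. Li, Honest confidence regions for nonparametric regression. *Ann. Statist.* **17** (1989), no. 3, 1001–1008.
11. J. Liu, R. van Handel, S. Verdú, Second-order converses via reverse hypercontractivity. *Math. Stat. Learn.* **2** (2019), no. 2, 103–163.
12. M. G. Low, On nonparametric confidence intervals. *Ann. Statist.* **25** (1997), no. 6, 2547–2554.
13. E. Mossel, K. Oleszkiewicz, A. Sen, On reverse hypercontractivity. *Geom. Funct. Anal.* **23** (2013), no. 3, 1062–1097.
14. D. Nychka, Bayesian confidence intervals for smoothing splines. *J. Amer. Statist. Assoc.* **83** (1988), no. 404, 1134–1143.
15. E. Rio, Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.* **22** (2009), no. 1, 146–163.
16. J. Robins, A. van der Vaart, Adaptive nonparametric confidence sets. *Ann. Statist.* **34** (2006), no. 1, 229–253.
17. G. Wahba, Bayesian "confidence intervals" for the cross-validated smoothing spline. *J. Roy. Statist. Soc. Ser. B* **45** (1983), no. 1, 133–150.
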